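\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\kp}{k^\oplus}
\newcommand{\km}{k^\ominus}
\newcommand{\alphap}{\alpha^\oplus}
\newcommand{\alpham}{\alpha^\ominus}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{The Probability of a Nearly Minimal Maximum Norm\\
for Random Neumann Fourier Series on an Interval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bl\"omker, Wacker, and Wanner bounded, with high probability, the ratio of
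the maximum norm to the $L^2$-norm of Gaussian Fourier cosine sums that
arise in spinodal decomposition. We determine how much probability is left
when the bound on this ratio is lowered almost to its least possible value.
We consider sums on an interval with $N$ consecutive wave numbers, where
the quotient of the largest and the smallest is at most a fixed constant
below two, as it is in their simulations. The least value is then
$\sqrt2$, and we prove that the ratio is at most $\sqrt2\,(1+\eta)$ with
probability $\eta^{(1/\sqrt2+o(1))N}$, as $N\to\infty$ and $\eta\to0$ in
any manner. The same exponent gives the probability that a polynomial with
$N$ independent standard real Gaussian coefficients has constant modulus
on the unit circle up to a relative error~$\eta$. The lower bound is a
construction based on reflecting zeros. The matching upper bound balances
the logarithmic energy of the zeros against the number of small critical
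values.
\end{abstract}

\tableofcontents

\section{Introduction}

The comparison of the maximum of a random trigonometric sum with its mean
square goes back to Salem and Zygmund~\cite{SZ}. Wanner~\cite{W} showed
that it also governs the early dynamics of the Cahn-Hilliard equation
\[
  \partial_t u=-\Delta(\eps^2\Delta u+u-u^3)
\]
with Neumann boundary conditions. During spinodal decomposition, solutions
stay close to the span of the most unstable modes, and a pattern with a
small ratio of maximum norm to $L^2$-norm can grow for a long time before
it feels the nonlinearity.

With the stochastic version of this equation in mind, Bl\"omker, Wacker,
and Wanner~\cite{BWW} studied the random sums and norm ratios
\[
  f(x)=\sum_{k\in\Lambda}c_k\sqrt2\cos(k\pi x),
  \qquad
  R(f)=\frac{\|f\|_{L^\infty(0,1)}}{\|f\|_{L^2(0,1)}} .
\]
The $c_k$ are independent standard Gaussians, and $\Lambda$ consists of the
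wave numbers whose growth rate is at least a fraction $\gamma$ of the
maximal one. Its size is of order $1/\eps$. They note that the worst case
is $R(f)=\sqrt{2|\Lambda|}$, prove that
\begin{equation}\label{e:bww}
  \P\bigl(R(f)\le\eps^{-\delta}\bigr)\ge1-C\eps^q
\end{equation}
for all $\delta>0$ and $q>1$, and seek a description of the sums for which
the ratio is small.

How far can the threshold in~(\ref{e:bww}) be lowered, and at what cost in
probability? If the probability has to remain close to one, classical
methods lead to the order $\sqrt{\log(1/\eps)}$, see~\cite{BL,H,SZ}. The
present paper treats the other end of the range, where the threshold
approaches the best case. Assume $\gamma>16/25$, which includes the value
$\gamma=0.8$ used in~\cite{BWW}. Then no sum has a smaller ratio than the
value $\sqrt2$ of a single cosine, and our main result is that
\begin{equation}\label{e:intro}
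  \P\bigl(R(f)\le\sqrt2\,(1+\eta)\bigr)
  =\eta^{(1/\sqrt2+o(1))\,|\Lambda|}
  \qquad\text{as }(\eps,\eta)\to(0,0).
\end{equation}
No relation between $\eps$ and $\eta$ is required, and the error term is
explicit. Thus~(\ref{e:intro}) provides an estimate of the
type~(\ref{e:bww}) for nearly minimal thresholds, together with a proof
that its exponent cannot be improved.

We deduce~(\ref{e:intro}) from a result of independent interest. A real
Gaussian polynomial with $N$ coefficients is \emph{flat}, in the sense that
its modulus on the unit circle is constant up to a relative error $\eta$,
with probability $\eta^{(1/\sqrt2+o(1))N}$. Simple parameter counts do not
predict this exponent. Flatness forces all $N-1$ aperiodic autocorrelations
of the coefficients to be small, and treating them as independent, as
Golay~\cite{Go} did for binary sequences, suggests $\eta^N$. Counting small
phase modulations of a monomial suggests $\eta^{3N/4}$, and testing
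flatness only at the $N$-th roots of unity suggests $\eta^{N/2}$. The true
exponent is the minimum over $j$ of $j/2+N^2/(4j)$. It is realized by
polynomials without zeros in an annulus around the unit circle whose inner
radius is about $\eta^{\sqrt2/N}$.

To our knowledge this exponent was not known before. The literature on flat
polynomials mostly concerns their existence under constraints on the
coefficients, see~\cite{BBMST,K} and the recent preprint~\cite{O}. For
deterministic lower bounds on maxima of trigonometric polynomials
see~\cite{Erdelyi,Erdos}. The closest earlier result that we know is the
volume estimate of Kashin~\cite{Ka}, see also~\cite{Gl}. It implies that
the norm ratio stays below a sufficiently large constant with probability
at least $e^{-CN}$, but it gives no information near the minimal ratio.
Small ball estimates such as those in~\cite{FFM,LS} concern the maximum
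norm itself, whereas our event is invariant under scaling. The use of zeros
as coordinates, and of their logarithmic energy, is familiar
from~\cite{BA,CV,ZZ}. Other borrowed ideas are credited where they occur.

Section~\ref{s:results} contains the precise statements and reduces the
problem for cosine sums to the one for polynomials. In
Section~\ref{s:lower} we construct a large set of flat polynomials.
Section~\ref{s:upper} proves the matching upper bound, and ends with a
discussion of wider bands and higher dimensions.

\section{Small Norm Ratios and Flat Polynomials}\label{s:results}

In this section we fix the setting and state the two main estimates. We
then show that a cosine sum has a nearly minimal norm ratio only if its
envelope is nearly constant.

\subsection{Cosine Sums and Gaussian Polynomials}

The following setting is that of~\cite[Definition~1]{BWW}.

\begin{definition}\label{d:f}
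For $\gamma\in(0,1)$ and $\eps>0$ let
\[
  \alpha^{\oplus,\ominus}=\sqrt{\frac{1\pm\sqrt{1-\gamma}}{2\pi^2}},\qquad
  \km=\lceil\alpham/\eps\rceil,\qquad \kp=\lfloor\alphap/\eps\rfloor,
\]
and assume that $\Lambda=\{\km,\dots,\kp\}$ is not empty. The \emph{random
Fourier cosine sum} is $f(x)=\sum_{k\in\Lambda}c_k\sqrt2\cos(k\pi x)$, with
independent standard real Gaussians $c_k$.
\end{definition}

One has $\alphap<2\alpham$ exactly if $\gamma>16/25$, and
$\alphap<3\alpham$ exactly if $\gamma>9/25$.

We write $\mathcal P_m$ for the real polynomials of degree at most $m$, and
$\Vol$ for Lebesgue measure on their coefficients. The norms $\|\cdot\|_p$
refer to normalized arc length on the unit circle, so that $\|P\|_2$ is the
Euclidean norm of the coefficients. The \emph{flatness defect} of $P\ne0$
is
\[
  E_p(P)=\left\|1-\frac{|P|^2}{\|P\|_2^2}\right\|_p .
\]
With $f$ we associate the polynomial $P(z)=\sum_{k\in\Lambda}c_kz^{k-\km}$.
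Since its coefficients are real,
\begin{equation}\label{e:R}
  R(f)=\sqrt2\;\frac{\|\re(z^{\km}P)\|_\infty}{\|P\|_2}.
\end{equation}

\subsection{The Main Estimates}

Throughout the paper we assume $0<\eta\le1/16$ and write $L=\log(1/\eta)$,
so that $\log L>1$.

\begin{theorem}\label{t:cos}
Let $f$ be as in Definition~\ref{d:f}, with $16/25<\gamma<1$. Then
$R(f)\ge\sqrt2$ whenever $f\neq0$, and
\[
  \left|\,\log\P\bigl(R(f)\le\sqrt2\,(1+\eta)\bigr)
  +\frac{|\Lambda|\,L}{\sqrt2}\,\right|\le C\,(|\Lambda|\log L+L),
\]
where $C$ depends only on $\gamma$.
\end{theorem}

\begin{theorem}\label{t:flat}
Let $N\ge1$, and let $P\in\mathcal P_{N-1}$ have independent standard real
Gaussian coefficients. There is an absolute constant $C$ such that for all
$1\le p\le\infty$
\begin{equation}\label{e:flat}
  \left|\,\log\P\bigl(E_p(P)\le\eta\bigr)+\frac{NL}{\sqrt2}\,\right|
  \le C\,(N\log L+L).
\end{equation}
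\end{theorem}

In both theorems it suffices to treat sufficiently small $\eta$. For $\eta$
bounded away from zero the upper bound on the probability is trivial, and
the lower bound follows by monotonicity. Replacing $\eta$ by a constant
multiple only changes $C$. We use these remarks without further comment.
The letters $c$ and $C$ denote positive constants which may change from
line to line, and which are absolute unless stated otherwise.

We first record some consequences. Recall that the \emph{merit factor} of
$P$ is $\|P\|_2^4/(\|P\|_4^4-\|P\|_2^4)$.

\begin{corollary}
For $16/25<\gamma<1$ we have
\[
  \lim_{(\eps,\eta)\to(0,0)}
  \frac{\eps\,\log\P\bigl(R(f)\le\sqrt2\,(1+\eta)\bigr)}{\log\eta}
  =\frac1\pi\sqrt{\frac{1-\sqrt\gamma}{2}} .
\]
For $P$ as in Theorem~\ref{t:flat} we have, as $N\to\infty$ and $\eta\to0$,
\begin{align*}
  \P\bigl(\|P\|_\infty\le(1+\eta)\|P\|_2\bigr)
    &=\eta^{(1/\sqrt2+o(1))N},\\
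  \P\bigl(P\text{ has merit factor at least }1/\eta\bigr)
    &=\eta^{(1/\sqrt8+o(1))N}.
\end{align*}
\end{corollary}

\begin{proof}
The first claim follows from
$\eps|\Lambda|\to\alphap-\alpham=(1-\sqrt\gamma)^{1/2}/\pi$. The event in
the second claim contains $\{E_\infty\le\eta\}$. It is contained in
$\{E_1\le6\eta\}$, because $1-|P|^2/\|P\|_2^2$ has mean zero. Finally, the
merit factor equals $E_2(P)^{-2}$.
\end{proof}

\subsection{Comparison with the Envelope}

The next lemma tests the envelope against the density of an
Aleksandrov-Clark measure~\cite{Cl}, which in our situation is allowed to
change sign.

\begin{lemma}\label{l:env}
Let $P\in\mathcal P_m$ and $F=z^nP$, where $m<2n$ and
$\|\re F\|_\infty\le1$. Then $\|P\|_2\le1$ and
\begin{equation}\label{e:sqrt}
  \bigl\|1-|P|^2\bigr\|_1^2\le2\,(1-\|P\|_2^2).
\end{equation}
If $m<n$, then also
\begin{equation}\label{e:lin}
  \bigl\|1-|P|^2\bigr\|_1\le\frac{n+m}{n-m}\,(1-\|P\|_2^2).
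\end{equation}
\end{lemma}

\begin{proof}
By continuity we may assume $\|\re F\|_\infty<1$. The maximum principle
then shows that $F\ne\pm1$ on the closed unit disk. Hence
$(1+F^2)/(1-F^2)$ is holomorphic there, and it equals $1+O(z^{2n})$ at the
origin. On the unit circle put
\[
  v=1-|P|^2,\qquad
  w=\re\frac{1+F^2}{1-F^2}=v\,\frac{1+|F|^2}{|1-F^2|^2}.
\]
Then $vw\ge v^2/(1+|F|^2)\ge0$. The function $w-1$ has no frequencies with
$|k|<2n$, and $v$ has only frequencies with $|k|\le m$. Therefore $vw$ and
$v$ have the same Fourier coefficients for $|k|<2n-m$. For $k=0$ this reads
\[
  \|vw\|_1=1-\|P\|_2^2 .
\]
Thus $\|P\|_2\le1$, and the Cauchy-Schwarz inequality gives~(\ref{e:sqrt}).

For $m<n$ let $W$ be the de la Vall\'ee Poussin kernel whose Fourier
coefficients equal one for $|k|\le m$, vanish for $|k|\ge n$, and are
linear in between. Writing it as a combination of two Fej\'er kernels gives
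$\|W\|_1\le(n+m)/(n-m)$. Since $v=W*(vw)$, we obtain~(\ref{e:lin}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:cos}, assuming Theorem~\ref{t:flat}]
Take $n=\km$ and $m=\kp-\km$. Then $m/n\le\alphap/\alpham-1<1$. Scale $P$
so that $\|\re(z^nP)\|_\infty=1$. By~(\ref{e:R}) and Lemma~\ref{l:env} we
have $R(f)\ge\sqrt2$. If $R(f)\le\sqrt2\,(1+\eta)$, then~(\ref{e:lin})
yields
\[
  E_1(P)\le\Bigl(1+\frac{n+m}{n-m}\Bigr)\bigl(\|P\|_2^{-2}-1\bigr)
  \le C(\gamma)\,\eta .
\]
Conversely, $E_\infty(P)\le\eta$ implies $R(f)\le\sqrt2\,(1+\eta)$
by~(\ref{e:R}). It remains to apply~(\ref{e:flat}) with $p=1$ and
$p=\infty$.
\end{proof}

Since $E_1\le E_p\le E_\infty$, Theorem~\ref{t:flat} requires a lower bound
for $p=\infty$ and an upper bound for $p=1$. From now on $m=N-1$. By
rotation invariance, the probability in~(\ref{e:flat}) is the fraction of
the Euclidean unit ball of $\mathcal P_m$ on which $E_p\le\eta$.

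We repeatedly use zeros as coordinates. Put $V(z)=\prod_{i<k}|z_i-z_k|$.
The map from $(a,z_1,\dots,z_m)$ to the coefficients of $a\prod_i(z-z_i)$
has a Jacobian determinant of modulus
\begin{equation}\label{e:jac}
  |a|^m\,V(z).
\end{equation}
All maps between real coefficient spaces that occur below are locally
restrictions of holomorphic maps. Their Jacobians can therefore be computed
from~(\ref{e:jac}) by the chain rule, whether or not the zeros are real.

\section{Constructing Flat Polynomials}\label{s:lower}

Reflecting some zeros of a polynomial in the unit circle does not change
its modulus there, but it can increase volume considerably. We start from
nearly constant polynomials without zeros in $|z|\le\eta^{-1/j}$. These
have probability roughly $\eta^{j/2+m^2/(2j)}$, and reflection gains a
factor of roughly $\eta^{-m^2/(4j)}$.

\subsection{The Effect of Reflecting Zeros}

Let $Q(z)=q\prod_{i=1}^m(1-u_iz)$ be a real polynomial with $q>0$ and with
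distinct $u_i$ satisfying $0<|u_i|<1$. For each index set $I$ such that
$\{u_i:i\in I\}$ is closed under conjugation, define the real polynomial
\[
  P_I(z)=q\prod_{i\in I}(z-u_i)\prod_{k\notin I}(1-u_kz).
\]
Then $|P_I|=|Q|$ on the unit circle, and $P_I$ determines both $Q$ and the
set of reflected zeros. Apply~(\ref{e:jac}) to $P_I$, whose zeros are the
$u_i$ and the $1/u_k$. In the variables $(q,u)$ all powers of the $u_k$
cancel, and the Jacobian has modulus
$q^mV(u_I)V(u_{I^c})\prod_{i\in I,k\notin I}|1-u_iu_k|$. Dividing by the
same expression for $I=\emptyset$, we find that the locally defined map
$Q\mapsto P_I$ multiplies volume by
\[
  J_I(Q)=\prod_{i\in I,\,k\notin I}\frac1{\varrho(u_i,u_k)},
  \qquad\text{where}\quad
  \varrho(u,u')=\frac{|u-u'|}{|1-u\overline{u'}|}.
\]

\begin{lemma}\label{l:reflect}
Suppose in addition that $|u_i|\le\rho<1$ for all $i$, and that
$|Q|\ge q/2$ on the closed unit disk. With $s=|u_1\cdots u_m|$ we have
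\[
  \max_I J_I(Q)\ge c^m\,\bigl(1+\log(1/s)\bigr)^{-m/2}\,\rho^{-m(m-2)/4}.
\]
\end{lemma}

\begin{proof}
Put each real $u_i$ and each conjugate pair into $I$ independently with
probability $1/2$. Taking the expectation of $\log J_I$ shows that
\[
  \max_IJ_I\ge\Pi^{-1/2},\qquad\text{where}\quad
  \Pi=\prod_{i<k,\;u_i\ne\bar u_k}\varrho(u_i,u_k).
\]
Let $b_i=m(1-|u_i|^2)$. From
$\prod_{i,k}|1-u_i\bar u_k|=\prod_i|Q(u_i)/q|\ge2^{-m}$ we obtain
\[
  \prod_{i<k}\varrho(u_i,u_k)\le(2/m)^{m/2}\,V(u)\prod_ib_i^{1/2}.
\]
In the Vandermonde matrix of the points $u_i/\rho$, replace one row of each
conjugate pair by the difference of the two rows. Hadamard's inequality
gives
\[
  V(u)\le\rho^{m(m-1)/2}\,m^{m/2}
  \prod_{\operatorname{Im}u_i>0}\min\{2,\;m|u_i-\bar u_i|/\rho\}.
\]
Moreover $1/\varrho(u_i,\bar u_i)\le1+(1-|u_i|^2)/|u_i-\bar u_i|$. The
product of this bound with the corresponding minimum is at most
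$(2+b_i)/\rho$. There are at most $m/2$ conjugate pairs, and so
\[
  \Pi\le2^{m/2}\rho^{m(m-2)/2}\prod_i(2+b_i).
\]
The mean of the $b_i$ is $\sum_i(1-|u_i|^2)\le2\log(1/s)$. The inequality
of the arithmetic and geometric means completes the proof.
\end{proof}

\subsection{The Lower Bound}

Let $v_k=\Vol\{P\in\mathcal P_{k-1}:\|P\|_\infty\le1\}$ and $v_0=1$. We
need Kashin's estimate~\cite{Ka}
\begin{equation}\label{e:kashin}
  v_k\ge(c/\sqrt k)^k ,
\end{equation}
and recall a short proof in the manner of~\cite{Gl}. Give $P$ independent
centered Gaussian coefficients of variance $1/k$. By \v{S}id\'ak's
inequality~\cite{Si}, jointly Gaussian centered variables satisfy
$\P(\text{all }|X_i|\le1)\ge\prod_i\P(|X_i|\le1)$. So with probability at
least $2^{-16k}$, the real and imaginary parts of $P$ are bounded by one at
all $8k$-th roots of unity. Bernstein's inequality then gives
$\|P\|_\infty\le3$. As the Gaussian density is at most $k^{k/2}$, this
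proves~(\ref{e:kashin}).

\begin{proof}[Proof of the lower bound in Theorem~\ref{t:flat}]
For $m\le1$ the probability is at least $c\eta$, which suffices. For
$m\ge2$ let
\[
  j=\lfloor m/\sqrt2\rfloor,\qquad\rho=\eta^{1/j},
\]
so that $m/2\le j\le m-1$. Let $\mathcal Q$ be the set of real polynomials
$Q=q\,(1+S_1+S_2+sz^m)$ such that $0<q\le1/2$, $\rho^m/8\le s\le\rho^m/4$,
and
\begin{align*}
  S_1&\in\operatorname{span}\{z,\dots,z^j\},
    &|S_1|&\le\eta/4\quad\text{on }|z|=1,\\
  S_2&\in\operatorname{span}\{z^{j+1},\dots,z^{m-1}\},
    &|S_2|&\le1/4\quad\text{on }|z|=1/\rho .
\end{align*}
By the maximum principle, each of $S_1$, $S_2$, and $sz^m$ is bounded by
$\eta/4$ for $|z|\le1$, and by $1/4$ for $|z|\le1/\rho$. Hence almost every
$Q\in\mathcal Q$ satisfies the assumptions of Lemma~\ref{l:reflect}, with
$\log(1/s)\le CL$. Furthermore, every $P_I$ lies in the Euclidean unit ball
and satisfies $E_\infty(P_I)\le3\eta$. According to~(\ref{e:kashin}),
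\[
  \Vol(\mathcal Q)\ge c^m\,v_j\,v_{m-1-j}\;\eta^j\prod_{k=j+1}^m\rho^k
  \ge c^mm^{-m/2}\,\eta^j\rho^{(m(m+1)-j(j+1))/2}.
\]
The set of all $P_I$ has volume $\int_{\mathcal Q}\sum_IJ_I(Q)\,dQ$, and
the unit ball has volume at most $(C/\sqrt N)^N$. Lemma~\ref{l:reflect}
therefore gives $\P(E_\infty\le3\eta)\ge(CL)^{-m/2}\eta^\beta$, where
\begin{align*}
  \beta&=j+\frac{m(m+1)-j(j+1)}{2j}-\frac{m(m-2)}{4j}\\
  &=\frac m{\sqrt2}+\frac{(j-m/\sqrt2)^2}{2j}+\frac mj-\frac12
  \;\le\;\frac m{\sqrt2}+2 . \qedhere
\end{align*}
\end{proof}

\section{Bounding the Volume of Flat Polynomials}\label{s:upper}

A general flat polynomial need not have a zero-free annulus as wide as the
one in our construction, since the distance of its zeros from the circle
can vary. We therefore need an intrinsic substitute for the parameter $j$.
Write $P(z)P(1/z)=T(z+1/z)$ and $S=T-1$. The substitute is the degree
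$n(t)$ of $S$ on a component of $\{|S|<e^t\}$. If $n(t)$ is large, then $S$
has many small critical values, and this is unlikely. If $n(t)$ is small,
then the zeros of $P$ have large energy, and this is unlikely as well. We
first make this precise up to a factor $d^{Cd}$ in degree $d$, and then
reduce the degree to a power of $L$ by localization.

\subsection{The Cost of Small Critical Values}

Fix $d\ge3$ and a real number $\tau\neq0$. Let $\mathcal T_\tau$ be the set
of real polynomials $T$ of degree $d$ with leading coefficient $\tau$ for
which $T$, $S=T-1$, and $T'$ have simple zeros. Denote the zeros of $T$ by
$x_i$ and those of $S$ by $y_i$. Let $\lambda_\tau$ be the measure on
$\mathcal T_\tau$ with density $1/(|\tau|^dV(x))$ with respect to the lower
coefficients, and put
\[
  \Theta(T)=\prod_{T'(\zeta)=0}
  \max\left\{1,\left|\frac{T(\zeta)}{S(\zeta)}\right|\right\}^{1/2}.
\]

\begin{lemma}\label{l:crit}
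For $\Gamma\ge1$ let $\mathcal E\subset\mathcal T_\tau$ be the set on which
$\prod_i\max\{1,|x_i|\}\max\{1,|y_i|\}\le\Gamma$. Then
\[
  \int_{\mathcal E}\Theta\,d\lambda_\tau\le(Cd)^d\,\Gamma^2 .
\]
\end{lemma}

The residue computation in the following proof is familiar from the theory
of Frobenius structures on spaces of polynomials~\cite{D}.

\begin{proof}
A variation of $T$ by a polynomial $h=h_{d-1}x^{d-1}+\dots+h_0$ moves the
zeros with velocities $\dot x_i=-h(x_i)/T'(x_i)$ and
$\dot y_i=-h(y_i)/T'(y_i)$. Write $\dot x=Mh$ and $\dot y=X\dot x$, with
invertible complex matrices $M$ and $X$. The residue theorem, applied to
$h^2/(TT')$ and $h^2/(ST')$, gives
\[
  \sum_i\dot x_i^2=\frac{h_{d-1}^2}{d\,\tau^2}
    -\sum_\zeta\frac{h(\zeta)^2}{T(\zeta)T''(\zeta)},\qquad
  \sum_i\dot y_i^2=\frac{h_{d-1}^2}{d\,\tau^2}
    -\sum_\zeta\frac{h(\zeta)^2}{S(\zeta)T''(\zeta)},
\]
where $\zeta$ runs through the $d-1$ zeros of $T'$. The numbers $h_{d-1}$
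and $h(\zeta)$ are linear coordinates for complex $h$, and they diagonalize
both quadratic forms. So the eigenvalues of $X^{\mathsf T}X$ are $1$ and
the quotients $T(\zeta)/S(\zeta)$. The product of any $k$ of them has
modulus at most
\[
  \|\wedge^k(X^{\mathsf T}X)\|\le\|\wedge^kX\|^2\le\det(1+X^*X).
\]
Hence $\Theta\le\det(1+X^*X)^{1/2}$.

Complex conjugation permutes the rows of $M$ and the rows of $XM$. The
matrix $M^*(1+X^*X)M$ is therefore real, and it is the Gram matrix of the
Riemannian metric $\sum_i(|\dot x_i|^2+|\dot y_i|^2)$ on $\mathcal T_\tau$.
By~(\ref{e:jac}), $|\det M|$ is the density of $\lambda_\tau$. Thus the
integral in the lemma is at most the volume of $\mathcal E$ in this metric.

To bound the volume, fix the numbers of real zeros of $T$ and $S$, for
which there are at most $(d+1)^2$ choices. Describe the zeros by $2d$ real
coordinates, namely the real zeros and the real and imaginary parts of the
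zeros in the upper half plane, listed in any order. Our metric is at most
twice the Euclidean one in these coordinates. They range over a
$d$-dimensional submanifold of $\R^{2d}$ on which
\[
  \tau\prod_i(x-x_i)-1=\tau\prod_i(x-y_i).
\]
Comparing coefficients gives $d$ real equations of degree at most $d$.
Their differentials are independent, since the zeros are simple.

By the Cauchy-Binet formula and the area formula, the Euclidean volume of
the part of this manifold lying over $\mathcal E$ is at most the sum of the
volumes of its $\binom{2d}d$ projections to coordinate $d$-planes, where
each point is counted with its number of regular preimages. Such a preimage
is a nondegenerate solution of $d$ equations in the remaining $d$
coordinates. By B\'ezout's theorem there are at most $d^d$ of them. Each
projection is contained in $\{u\in\R^d:\prod_k\max\{1,|u_k|\}\le\Gamma\}$,
which has volume at most
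\[
  \Gamma^2\int_{\R^d}\prod_k\max\{1,|u_k|\}^{-2}\,du=4^d\,\Gamma^2 .
\]
Multiplying these bounds proves the lemma.
\end{proof}

\subsection{Flatness on an Arc}

For $d\ge1$, $0\le\theta\le1$, and $A\ge1$ define
\[
  \mathcal B(d,\theta,\eta,A)=\bigl\{P\in\mathcal P_d:\ \|P\|_\infty\le A,\
  \bigl|1-|P(e^{it})|^2\bigr|\le\eta\ \text{ for }
  \theta\le t\le\pi-\theta\bigr\}.
\]
In this subsection all constants may depend on $A$.

\begin{proposition}\label{p:arc}
With $d_1=d\,(1-2\theta/\pi)$ we have
\[
  \log\Vol\mathcal B(d,\theta,\eta,A)\le-\frac{d_1L}{\sqrt2}
  +C\bigl(d\log(dL)+L\bigr).
\]
\end{proposition}

We will apply the proposition in the following form.

\begin{corollary}\label{c:cover}
The set $\mathcal B(d,\theta,\eta,A)$ can be covered by at most
\[
  \exp\Bigl(\bigl(1-\tfrac1{\sqrt2}+\theta\bigr)dL
  +C\bigl(d\log(dL)+L\bigr)\Bigr)
\]
sets of diameter at most $2\eta$ in the maximum norm.
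\end{corollary}

\begin{proof}
Choose a maximal $\eta$-separated subset. The open coefficient cubes of
side length $\eta/(d+1)$ centered at its elements are disjoint and lie in
$\mathcal B(d,\theta,C\eta,A+1)$. Now compare volumes.
\end{proof}

The proof of the proposition uses a standard consequence of Beurling's
projection theorem~\cite[Section~III.9]{GM}. Let $u$ be subharmonic near
the disk $|z-z_0|\le r_0$, with $u\le Y$ on the disk for some $Y>0$. If
$u\le0$ on a curve which joins the circle $|z-z_0|=r<r_0$ to the boundary
of the disk, then
\begin{equation}\label{e:beurling}
  u(z_0)\le\frac{4Y}\pi\arctan\sqrt{r/r_0}\le2Y\sqrt{r/r_0}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{p:arc}]
The volume is at most $(2A)^{d+1}$, so we may assume that $d\ge3$ and that
$\eta$ is small.

\emph{Step 1: Removing degenerate polynomials.}
Write $P=\sum_kp_kz^k$. The four functionals $p_0$, $p_d$, $P(1)$, $P(-1)$
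are biorthogonal to the polynomials
\[
  1-z^2,\qquad z^d-z^{d-2},\qquad(z^2+z)/2,\qquad(z^2-z)/2 .
\]
Add to $P$ each of these polynomials multiplied by $\pm\eta$, choosing the
sign of the corresponding functional, and the plus sign if it vanishes.
This map is injective, preserves volume, and takes values in
$\mathcal B(d,\theta,C\eta,A+1)$. On its image all four functionals have
modulus at least $\eta\ge(C\eta)^2$. After renaming $\eta$ and $A$, it
therefore suffices to estimate the volume of the subset
$\mathcal B'\subset\mathcal B(d,\theta,\eta,A)$ on which
\[
  |p_0|,\ |p_d|,\ |P(1)|,\ |P(-1)|\ \ge\ \eta^2 .
\]
Let $z_1,\dots,z_d$ be the zeros of $P\in\mathcal B'$. Jensen's formula
shows that
\begin{equation}\label{e:jensen}
  |p_d|\prod_i\max\{1,|z_i|\}=|p_0|\prod_i\max\{1,|z_i|^{-1}\}\le A,
  \qquad \sum_i\bigl|\log|z_i|\bigr|\le CL .
\end{equation}

\emph{Step 2: Changing variables.}
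Define $T$ by $P(z)P(1/z)=T(z+1/z)$. It has leading coefficient
$\tau=p_0p_d$, with $\eta^4\le|\tau|\le A^2$, and zeros $x_i=z_i+1/z_i$.
The polynomial $S=T-1$ satisfies $|S|\le\eta$ on
$K=[-2\cos\theta,2\cos\theta]$. Both $T$ and $S$ are bounded by $A^2$ on
$[-2,2]$, and the maximum principle gives
\begin{equation}\label{e:growth}
  |T(z+1/z)|,\ |S(z+1/z)|\ \le\ A^2e^{d\,|\log|z||}.
\end{equation}
In particular they are bounded by $A^22^d$ for $|x|=1$. By Jensen's formula
their zeros satisfy the condition of Lemma~\ref{l:crit} with
$\Gamma=(A^22^d\eta^{-4})^2$.

The Jacobian of $(p_d,z)\mapsto(\tau,x)$ has modulus
\[
  2|p_0|\prod_i|1-z_i^{-2}|=\frac{2|P(1)P(-1)|}{|p_0|}\ge\frac{2\eta^4}A .
\]
The polynomial map $P\mapsto T$ is thus nonsingular almost everywhere, and
after discarding a null set we have $T\in\mathcal T_\tau$. Each $T$ has at
most $2^{d+1}$ preimages. Using~(\ref{e:jac}), we see that the volume
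element of $\mathcal P_d$ is at most
$(A/2\eta^4)\,|p_d|^dV(z)\,d\lambda_\tau\,d\tau$ on $\mathcal B'$. Now
Lemma~\ref{l:crit} implies
\begin{equation}\label{e:volume}
  \Vol\mathcal B'\le(Cd)^de^{CL}\,\sup_{P\in\mathcal B'}
  \frac{|p_d|^d\,V(z)}{\Theta(T)} .
\end{equation}
It remains to estimate this quotient for a fixed $P$.

\emph{Step 3: Counting critical values.}
For $-L<t\le-1$ let $\Omega_t$ be the component of
$\{x\in\mathbb C:|S(x)|<e^t\}$ that contains $K$. It is simply connected by
the maximum principle, and $S$ maps it properly onto a disk, with some
degree $n(t)\ge1$. By the Riemann-Hurwitz formula it contains $n(t)-1$
critical points. At a critical point with $|S(\zeta)|<1/e$ we have
$|T(\zeta)|\ge1/e$, so $\log|T(\zeta)/S(\zeta)|\ge-1-\log|S(\zeta)|$.
Summation over these points gives
\begin{equation}\label{e:theta}
  \log\Theta(T)\ge\int_{-L}^{-1}\frac{n(t)-1}2\,dt .
\end{equation}

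\emph{Step 4: A test function.}
As in the length-area method of Gr\"otzsch, let
\[
  \mu=\int_{-L}^{-1}\frac{dt}{n(t)},\qquad
  \psi(x)=\frac1\mu\int_{-L}^{-1}\frac{\mathbf 1_{\Omega_t}(x)}{n(t)}\,dt .
\]
The function $\psi\ge0$ equals one on $K$ and vanishes outside
$\Omega_{-1}$. It is continuous, since each point lies on
$\partial\Omega_t$ for at most one $t$. Cut $(-L,-1)$ at the finitely many
critical levels of $\log|S|$. On each resulting interval $(t',t'')$ the
degree is a constant $n$, and the curves $\partial\Omega_t$ sweep out a
ring which $S$ maps $n$-to-one onto an annulus. On this ring
$\nabla\psi=-\nabla\log|S|/(\mu n)$, so the ring contributes
$2\pi(t''-t')/(\mu^2n)$ to the Dirichlet integral of $\psi$. Off the
closures of these rings $\psi$ is locally constant. Hence $\psi$ is
Lipschitz, with Dirichlet integral $2\pi/\mu$.

Put $\varphi(z)=\psi(z+1/z)$ and $\varphi(0)=0$, and let $\sigma$ be the
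uniform measure of total mass $d$ on the unit circle. Then $\varphi$ is
Lipschitz with compact support, and
\begin{equation}\label{e:phi}
  \int_{\mathbb C}|\nabla\varphi|^2=\frac{4\pi}\mu,\qquad
  \int\varphi\,d\sigma\ge d_1 .
\end{equation}

We claim that $\varphi$ vanishes on a circle of controlled radius around
each $z_i$. Let $R_i=\min\{1,|z_i|\}/(2d)$ and $u(z)=1+\log|S(z+1/z)|$.
By~(\ref{e:jensen}) and~(\ref{e:growth}) we have $u\le Y:=CdL$ on the disk
$|z-z_i|\le R_i$. Also $u(z_i)=1$, since $S(x_i)=-1$. Put
$r_i=R_i/(9Y^2)$, and suppose that $\varphi(w)\ne0$ at a point with
$|w-z_i|=r_i$. Then $w+1/w$ can be joined to $K$ within $\Omega_{-1}$. This
path lifts to a path from $w$ to one of the two arcs of the unit circle
over $K$. The arc has diameter $2\cos\theta>1>2R_i$, so the path can be
continued along it until it has left the disk. Since $u<0$ on the whole
curve, (\ref{e:beurling}) gives $1\le2/3$. This contradiction shows that
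$\varphi=0$ on the circle $|z-z_i|=r_i$.

\emph{Step 5: The energy of the zeros.}
We smear the zeros over these circles, following Onsager~\cite{On}. Let
$\nu$ be the sum of the uniform probability measures on the circles
$|z-z_i|=r_i$, and let
\[
  U(z)=-\int\log|z-w|\,d(\nu-\sigma)(w),\qquad
  \mathcal I=\int U\,d(\nu-\sigma).
\]
As $\nu-\sigma$ has total mass zero, Green's formula gives
$2\pi\mathcal I=\int|\nabla U|^2$ and
$2\pi\int\varphi\,d(\nu-\sigma)=\int\nabla\varphi\cdot\nabla U$. Since
$\int\varphi\,d\nu=0$, the Cauchy-Schwarz inequality and~(\ref{e:phi})
yield
\[
  \mathcal I\ge d_1^2\,\mu/2 .
\]
On the other hand $\int\log|z-w|\,d\sigma(w)=d\cdot\log^+|z|$, and by
subharmonicity smearing does not decrease $\log|z_i-z_k|$. Therefore
\[
  \mathcal I\le\sum_i\log\frac1{r_i}-2\log V(z)
  +2d\sum_i\bigl(\log^+|z_i|+r_i\bigr).
\]
By~(\ref{e:jensen}) we have $\sum_i\log^+|z_i|\le\log(A/|p_d|)$ and
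$\sum_i\log(1/r_i)\le C(d\log(dL)+L)$. Also $\sum_ir_i\le1$. Altogether,
\begin{equation}\label{e:energy}
  \log\bigl(|p_d|^dV(z)\bigr)\le
  -\int_{-L}^{-1}\frac{d_1^2}{4n(t)}\,dt+C\bigl(d\log(dL)+L\bigr).
\end{equation}

Finally, insert~(\ref{e:theta}) and~(\ref{e:energy}) into~(\ref{e:volume}).
Whatever the value of $n(t)$,
\[
  \frac{d_1^2}{4n(t)}+\frac{n(t)}2\ge\frac{d_1}{\sqrt2},
\]
and the proposition follows.
\end{proof}

\subsection{Localization and the Upper Bound}

Corollary~\ref{c:cover} is accurate enough only if the degree is at most a
power of $L$. We now cut a polynomial of arbitrary degree into pieces of
that size. This also allows us to pass from uniform flatness to flatness in
the mean.

\begin{proof}[Proof of the upper bound in Theorem~\ref{t:flat}]
Assume that $m\ge1$ and that $\eta$ is small. Put $\eta_1=L^6\eta$ and
\[
  \mathcal A=\{P\in\mathcal P_m:\ \|P\|_2=1,\ E_1(P)\le\eta\}.
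\]
We will cover $\mathcal A$ by $\mathcal N$ Euclidean balls of radius
$C\eta_1$, where
\begin{equation}\label{e:count}
  \log\mathcal N\le\bigl(1-\tfrac1{\sqrt2}\bigr)mL+C\,(m\log L+L).
\end{equation}
This suffices. Indeed, the set $\{sP:P\in\mathcal A,\ 1-\eta\le s\le1\}$
fills at least the fraction $\eta\,\P(E_1\le\eta)$ of the unit ball, and it
is covered once the radii are increased by $\eta$. Hence
$\P(E_1\le\eta)\le\eta^{-1}\mathcal N\,(C\eta_1)^N$, which is the required
bound.

If $m\le L^5$, then $E_\infty\le(2m+1)E_1$ shows that
$\mathcal A\subset\mathcal B(m,0,\eta_1,2)$, and~(\ref{e:count}) follows
from Corollary~\ref{c:cover}. From now on let $m>L^5$.

\emph{Step 1: Good and bad blocks.}
Let $B=\lfloor m/L^4\rfloor$ and $M=m/B\in[L^4,2L^4]$. For $P\in\mathcal A$
and $a\in\Z$ put
\[
  g(t)=P(e^{it/m}),\qquad G_a=[a\pi M,(a+1)\pi M],\qquad
  \delta_a=\max_{G_a}\bigl|1-|g|^2\bigr| .
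\]
The blocks $G_0,\dots,G_{B-1}$ correspond to the upper half of the unit
circle. With $v=1-|g|^2$ we have $\delta_a\le\int_{G_a}(|v|+|v'|)$. Over a
period, Bernstein's inequality in $L^1$ gives
$\int|v'|\le\int|v|\le2\pi m\eta$. Consequently the numbers
\[
  \beta_a=\sum_{b\in\Z}\frac{\delta_b}{(1+|a-b|)^2},\qquad
  w_a=\bigl\lceil\sqrt{1+\beta_a}\,\bigr\rceil,\qquad0\le a<B,
\]
satisfy $\sum_a\beta_a\le CBL^4\eta$ and $\sum_aw_a^2\le CB$. Moreover,
\begin{equation}\label{e:g}
  |g|\le w_a\,(1+|a-b|)\quad\text{on }G_b .
\end{equation}
Call $a$ \emph{good} if $\beta_a\le L^5\eta$, and \emph{bad} otherwise. At
most $CB/L$ indices are bad, and $w_a\le2$ for good $a$.

\emph{Step 2: A real polynomial for each block.}
Let $\ell=L^3$, $q=\lceil L\rceil$, and $\omega=1/(2qL)$. Let $\kappa$ be
the probability density on $\R$ which is proportional to
$(\sin(\omega t)/(\omega t))^{2q}$. Its Fourier transform is supported in
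$[-1/L,1/L]$. Its normalizing factor is at most one, since the unnormalized
function exceeds $1/2$ on $[-1,1]$. From $\omega\ell\ge L/4$ we get
\[
  \int_{|t|\ge\ell}|t|^3\kappa(t)\,dt\le L^{12}(L/4)^{-2L}\le\eta .
\]
Define $M'$ by $\pi M'=\pi M+2\ell$, and let
$\chi=\mathbf 1_{[0,\pi M']}*\kappa$. Then $0\le\chi\le1$ everywhere,
$\chi\ge1-\eta$ on $[\ell,\pi M'-\ell]$, and $\chi\le\eta s^{-3}$ at
distance $s\ge\ell$ from $[0,\pi M']$. Put
\[
  h_a(t)=\chi(t)\,g(t+a\pi M-\ell),\qquad
  H_a(t)=\sum_{k\in\Z}\Bigl(h_a(t+2\pi M'k)
  +\overline{h_a(-t+2\pi M'k)}\Bigr).
\]
For any $t$, at most two of the arguments $\pm t+2\pi M'k$ are closer than
$\ell$ to $[0,\pi M']$. For $t\in[\ell,\pi M'-\ell]$ only $t$ itself is.
By~(\ref{e:g}), the remaining terms add up to at most $C\eta w_a$. Thus
\begin{equation}\label{e:H}
  \sup_\R|H_a|\le Cw_a,\qquad
  |H_a(t)-g(t+a\pi M-\ell)|\le C\eta w_a
  \quad\text{for }\ell\le t\le\pi M'-\ell .
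\end{equation}
In the second estimate the argument of $g$ runs through $G_a$.

The Fourier transform of $h_a$ is supported in $[-1/L,1+1/L]$. So $H_a$ is
a trigonometric polynomial of period $2\pi M'$ with frequencies in this
interval. Its coefficients are real, because $H_a(-t)=\overline{H_a(t)}$.
We can therefore write
\[
  H_a(M't)=e^{-i\lfloor M'/L\rfloor t}\,P_a(e^{it}),\qquad
  P_a\in\mathcal P_d,\qquad d=\lfloor M'(1+2/L)\rfloor .
\]
Note that $d\le CL^4$ and $B(d+1)\le m\,(1+C/L)$.

\emph{Step 3: Counting.}
If $a$ is good, then~(\ref{e:H}) shows that
$P_a\in\mathcal B(d,\theta,\eta_1,A)$, with $\theta=\ell/M'\le1/L$ and an
absolute constant $A$. We cover this set as in Corollary~\ref{c:cover}. If
$a$ is bad, then $P_a/w_a$ lies in a ball of radius $C$ in the maximum norm
of $\mathcal P_d$. This ball can be covered by $(C/\eta)^{d+1}$ sets of
diameter at most $\eta$.

For each $P\in\mathcal A$ record which indices are good, the integers
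$w_a$, and for every $a$ a member of the relevant cover which contains
$P_a$ or $P_a/w_a$, respectively. Since $\sum_aw_a\le CB$, the first two
items take at most $C^B$ values. The logarithm of the number of records is
thus at most
\[
  CB+B\Bigl(\bigl(1-\tfrac1{\sqrt2}+\tfrac1L\bigr)dL
  +C\bigl(d\log(dL)+L\bigr)\Bigr)+\frac{CB}L\,(d+1)(L+C),
\]
which is bounded by the right-hand side of~(\ref{e:count}). If two
polynomials have the same record, then by~(\ref{e:H}) their functions $g$
differ by at most $C\eta_1w_a$ on $G_a$. The polynomials are real and
$\sum_aw_a^2\le CB$, so their Euclidean distance is at most $C\eta_1$. This
gives the required cover and completes the proof of Theorem~\ref{t:flat}.
\end{proof}

\subsection{Wider Bands and Higher Dimensions}

The lower bound on the probability in Theorem~\ref{t:cos} holds for every
$\gamma\in(0,1)$, since its proof uses only~(\ref{e:R}) and
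Theorem~\ref{t:flat}. For $9/25<\gamma\le16/25$ one can use~(\ref{e:sqrt})
in place of~(\ref{e:lin}). This gives $R(f)\ge\sqrt2$ and, as
$(\eps,\eta)\to(0,0)$,
\[
  \eta^{(1/\sqrt2+o(1))|\Lambda|}\le
  \P\bigl(R(f)\le\sqrt2\,(1+\eta)\bigr)\le
  \eta^{(1/\sqrt8+o(1))|\Lambda|}.
\]
We have not determined the exact exponent in this range. For $\gamma<9/25$
no upper bound of this form is possible. If $\eps$ is small, then $\Lambda$
contains two wave numbers $k$ and $3k$, and
$\cos(k\pi x)-\frac16\cos(3k\pi x)$ has norm ratio $\sqrt{54/37}<\sqrt2$.
For each such $\eps$ the probability therefore stays bounded away from zero
as $\eta\to0$.

Our arguments rely on the factorization of polynomials in one variable. The
corresponding exponent for the sums over a quarter annulus of wave vectors,
which are considered in~\cite[Section~4.4]{BWW}, remains open.

\end{document}
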